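# Almost-Everywhere Well-Posedness of Second-Order Particle Dynamics with Measurable Interaction Kernels and Rough Gaussian Process Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study second-order particle systems whose energy and alignment kernels have no smoothness. Such systems arise when trajectories are simulated with kernels drawn from a rough Gaussian process posterior. We prove that, for any number of agents, in any dimension, and for arbitrary bounded measurable radial kernels, the system has a unique flow in the almost-everywhere sense. If the kernels are continuous almost everywhere, then almost every initial state has exactly one trajectory. The flow depends uniformly continuously on the antiderivatives of the kernels, so prediction requires no Lipschitz bound. In particular, Matérn samples of every smoothness $\nu>0$ generate well-defined dynamics. We also locate the threshold for Lipschitz dependence on the initial state. It holds almost everywhere when $\nu>1/2$, and when $\nu\le 1/2$ it fails for almost every trajectory along which some pairwise distance turns.

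## 1. Introduction

Many models of flocking, milling and aggregation combine an individual force with two pairwise mechanisms, one acting on positions and one on velocities. For $N\ge2$ agents in $\mathbb R^d$, they take the form

$$
m_i\ddot x_i=F_i(x_i,\dot x_i)+\frac1N\sum_{j=1}^N\Big[\phi^E(|x_j-x_i|)(x_j-x_i)+\phi^A(|x_j-x_i|)(\dot x_j-\dot x_i)\Big].\tag{1.1}
$$

Here $F_i$ describes propulsion and friction, and $\phi=(\phi^E,\phi^A)$ consists of the energy and alignment kernels. The Cucker–Smale model and Newton's equations with a radial pair potential are special cases.

### 1.1. The trajectory prediction problem

Feng, Kulick and Tang [1] learn $\phi$ by placing independent Matérn priors, of smoothness $\nu=1/2$ or $3/2$, on the two kernels. To quantify the uncertainty of a predicted trajectory, they draw kernels from the posterior and solve (1.1) for each draw [1, Section 2.4].

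When $\nu=1/2$, a draw is locally as rough as a Brownian path. It has infinite variation and does not belong to $H^{1/2}_{\rm loc}$. Differential equations with such coefficients can have many solutions, in which case the simulated band could depend on the solver. This leads to our question.

> *Does a sampled pair of kernels determine a trajectory? More generally, how much regularity of $\phi^E$ and $\phi^A$ does (1.1) need in order to make a prediction?*

### 1.2. Well-posedness from the radial structure

For almost every initial state, no regularity is needed. For deterministic kernels:

- We prove existence and uniqueness of the flow for bounded measurable kernels. For kernels that are continuous almost everywhere, uniqueness holds among all solutions (Theorem 3.2).
- We give a uniqueness criterion that can be checked along a single trajectory (Theorem 3.1).
- We show that kernels with close antiderivatives produce close trajectories (Theorem 3.3), and we give explicit rates for Hölder kernels (Theorem 3.4).

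For Gaussian process samples:

- We prove well-posedness for every $\nu>0$, and we show that $\nu>1/2$ is the exact condition for Lipschitz dependence on the initial state (Theorem 3.5). The two priors of [1] lie on opposite sides of this condition.

### 1.3. Relevant works

The learning theory of interacting agents converts kernel errors into trajectory errors through Gronwall's inequality, with constants that depend on Lipschitz bounds for the kernels [2, 3].

Below Lipschitz regularity, unique almost-everywhere flows are known for Sobolev fields [4] and $BV$ fields [5, 6]. The closest result is that of Champagnat and Jabin [7], who treat $\ddot X=F(X)$ in any dimension for $F\in H^{3/4}\cap L^\infty$. No derivative is needed for Hamiltonian systems with one degree of freedom [8, 9]. Uniqueness of the flow does not in general imply uniqueness of trajectories from almost every point, even for Sobolev fields [10]. For random first-order velocity fields, Colombo, Hess-Childs and Rowan [11] recently proved well-posedness above the Hölder exponent $1/2$ and showed that it can fail below. Rough communication kernels in kinetic alignment equations are studied in [12].

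To our knowledge, no earlier result covers (1.1) with $N\ge3$ and general continuous kernels, or with Matérn-$1/2$ samples. For radial pair interactions, we lower the requirement of [7] from three quarters of a derivative to none, and we allow rough velocity-dependent forces.

Several ideas in our proofs have classical sources. Transversality is used as a substitute for smoothness in [13]. Our estimate at a turning time is in the spirit of Nagumo's criterion [14]. The exclusion of degenerate turning times builds on Bulinskaya's lemma [15] and on flux bounds for measure-preserving flows [16]. The loss of half a derivative at a turning point appears in a one-dimensional example in [7, Section 3].

### 1.4. Notation and preliminaries

**Notation.** We fix an arbitrary $T>0$. The state is $Y=(X,V)\in\mathbb R^{2dN}$, with $V=\dot X$. We write $\|\cdot\|_\infty$ for the supremum norm on $[0,T]$ and $\mathcal L$ for Lebesgue measure. The superscript $\bullet$ stands for $E$ or $A$. Constants $c,C>0$ may change from line to line. A *solution* is a Lipschitz curve $Y$ on $[0,T]$ that satisfies (1.1) at almost every time.

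**Assumption 1.1.** The masses are positive. Each $F_i$ is locally Lipschitz and satisfies $F_i(x,v)\cdot v\le C(1+|x|^2+|v|^2)$. For some $S$, the pair $\phi$ belongs to the class $\mathcal B_S$ of Borel kernels with $|\phi^\bullet(r)|\le S\log(3+r)$.

This assumption is in force throughout. It admits the friction forces in [1]. The logarithm is included to accommodate stationary Gaussian processes on the half-line.

Along a solution, $\mathcal E=3+|Y|^2$ satisfies $\dot{\mathcal E}\le C\mathcal E\log\mathcal E$. Hence solutions starting in a bounded set are bounded and Lipschitz, uniformly over $\mathcal B_S$. We call this the *a priori bound*.

**Pair variables.** For a pair $e=(i,j)$ with $i<j$, put $r_e=|x_j-x_i|$ if $d\ge2$. If $d=1$, put $r_e=x_j-x_i$ and extend the kernels evenly. A *collision* means $r_e=0$ with $d\ge2$. The system becomes

$$
\dot X=V,\qquad \dot V=b(Y):=G(Y)+\sum_{e,\bullet}\phi^\bullet(r_e)B_e^\bullet(Y).\tag{1.2}
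$$

Here $G_i=F_i/m_i$. The nonzero blocks of $B_e^E$ are $(x_j-x_i)/(Nm_i)$ in position $i$ and $(x_i-x_j)/(Nm_j)$ in position $j$. The field $B_e^A$ is defined in the same way with velocities. Set

$$
p_e(Y)=\nabla r_e\cdot V,\qquad a_e(Y)=V^{\top}\nabla^2r_e\,V+\nabla r_e\cdot b(Y).\tag{1.3}
$$

Away from collisions, solutions satisfy $\dot r_e=p_e$ everywhere and $\dot p_e=a_e$ almost everywhere. Let $\Omega_n$ be the set of states with $|Y|\le n$ and, if $d\ge2$, all $r_e\ge1/n$. Apart from the kernels, all coefficients in (1.2) and (1.3) are bounded and Lipschitz on $\Omega_n$.

**Preliminaries on Matérn processes.** The Matérn process of smoothness $\nu$ is the centered stationary Gaussian process with spectral density $f(k)=c_1(c_2+k^2)^{-\nu-1/2}$, where $c_1,c_2>0$. Its samples are locally $C^\alpha$ for every $\alpha<\min(\nu,1)$. By Fernique's theorem and the Borel–Cantelli lemma, they are $O(\sqrt{\log r})$ at infinity. They therefore satisfy Assumption 1.1 almost surely.

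## 2. Methodology

Each rough term in (1.2) depends on a single scalar $r_e$, and inertia makes $\dot r_e$ Lipschitz in time. While $\dot r_e\neq0$, we can replace the kernel by its antiderivative. The difficulty is therefore concentrated at the zeros of the $\dot r_e$.

### 2.1. Turning times and regular solutions

We call $\tau$ a *turning time* of the pair $e$ if $p_e(\tau)=0$. We call $z$ a *Lebesgue point* of $g$ if $\int_{-\rho}^{\rho}|g(z+u)-g(z)|\,du=o(\rho)$.

**Definition 2.1.** A solution is *regular* if it has no collision and the following hold at every turning time $\tau$ of every pair $e$:

- **(R1)** $|p_e(t)|\ge c|t-\tau|$ for some $c>0$ and all $t\in[0,T]$ near $\tau$;
- **(R2)** for every pair $e'$, the number $r_{e'}(\tau)$ is a Lebesgue point of both kernels.

A regular solution has finitely many turning times. For continuous kernels, a collision-free solution is regular exactly when $\dot r_e$ and $\ddot r_e$ never vanish together.

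### 2.2. Comparing two solutions

Let $Y,\tilde Y$ be solutions that stay in $\Omega_n$ on $[t_0,t]$. Put $\xi=|X-\tilde X|$ and $\zeta=|V-\tilde V|$. For a fixed pair and type, let $r,p,B$ denote $r_e,p_e,B_e^\bullet$ along $Y$, with tildes for $\tilde Y$. Define

$$
I_e^\bullet=\int_{t_0}^t\big[\phi^\bullet(r)B-\phi^\bullet(\tilde r)\tilde B\big]\,ds .
$$

Then

$$
\xi(t)\le\xi(t_0)+\int_{t_0}^t\zeta,\qquad 
\zeta(t)\le\zeta(t_0)+C\int_{t_0}^t(\xi+\zeta)+\sum_{e,\bullet}|I_e^\bullet|.\tag{2.1}
$$

Let $g$ be $\phi^\bullet$ minus a constant. Replacing $\phi^\bullet$ by $g$ changes $I_e^\bullet$ by at most $C\int(\xi+\zeta)$. Put $\Delta(s)=\int_{\tilde r(s)}^{r(s)}g$. The chain rule for Lipschitz functions of one variable gives $\dot\Delta=g(r)p-g(\tilde r)\tilde p$ almost everywhere. Expanding the right-hand side below, we find for any vector function $A(s)$ that

$$
g(r)B-g(\tilde r)\tilde B=A\dot\Delta+\big(g(r)-g(\tilde r)\big)(B-Ap)+g(\tilde r)\big(B-\tilde B+A(\tilde p-p)\big).\tag{2.2}
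$$

Suppose that $|p|\ge c$ on $[t_0,t]$. Then $A=B/p$ is Lipschitz in time and removes the middle term. We integrate the first term by parts and use $|\Delta|\le C\xi$ to obtain

$$
|I_e^\bullet|\le C\xi(t_0)+C\int_{t_0}^t(\xi+\zeta).\tag{2.3}
$$

This uses only the supremum norm of the kernel and requires no lower bound on $|\tilde p|$. The same estimate holds backward in time.

## 3. Theoretical analysis

### 3.1. A uniqueness criterion

**Theorem 3.1.**

1. Two regular solutions with the same initial state coincide.
2. Let $Y$ be regular. Suppose that, at each of its turning times $\tau$, both kernels are continuous at all the points $r_e(\tau)$. Then $Y$ is the only solution with initial state $Y(0)$.

The proof is in Appendix A. When a regular solution starts from $y$, we denote it by $\Phi^\phi(y)$ and its value at time $t$ by $\Phi^\phi_t(y)$.

### 3.2. Well-posedness

A finite Borel measure on $C([0,T];\mathbb R^{2dN})$ has *bounded compression* if all its time marginals are at most $C\mathcal L$, for one constant $C$.

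**Theorem 3.2 (Well-posedness).** Under Assumption 1.1, for all $N\ge2$ and $d\ge1$:

1. The regular solution $\Phi^\phi(y)$ exists for almost every $y$ and is measurable in $y$. For every ball $D$, the image of $\mathcal L|_D$ under $\Phi^\phi$ has bounded compression.
2. Every measure of bounded compression that is concentrated on solutions is concentrated on the curves $\Phi^\phi(y)$.
3. If both kernels are continuous almost everywhere, then for almost every $y$ the curve $\Phi^\phi(y)$ is the only solution starting from $y$.

Parts 1 and 2 give existence and uniqueness of the flow in the sense of DiPerna, Lions and Ambrosio. Part 3 needs no selection principle. It covers all continuous kernels, as well as piecewise polynomial estimators with jumps.

For stability, we measure kernels through their antiderivatives:

$$
\|\phi\|_-=\sum_\bullet\ \sup_{r\ge0}\ \frac1{(1+r)^2}\Big|\int_0^r\phi^\bullet\Big|.
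$$

**Theorem 3.3 (Stability).** Let $\mu_0$ be an absolutely continuous probability measure on $\mathbb R^{2dN}$. For all $S,\delta>0$ there is $\varepsilon>0$ such that, for all $\phi,\psi\in\mathcal B_S$,

$$
\|\phi-\psi\|_-\le\varepsilon\quad\Longrightarrow\quad \mu_0\big\{y:\|\Phi^\phi(y)-\Phi^\psi(y)\|_\infty>\delta\big\}\le\delta .
$$

Both theorems are proved in Appendix B. In particular, an estimator can have pointwise errors of order one and still predict accurately, provided the errors cancel over short ranges of distances.

### 3.3. Sensitivity and Gaussian process samples

**Theorem 3.4.** Let the kernels be locally $C^\alpha$, with $0<\alpha\le1$ and $\alpha\ne1/2$. Put $q=\min(\alpha+\frac12,1)$. Let $Y$ be a regular solution with $K$ distinct turning times. There are $C,\varepsilon_0>0$ with the following property. If $\tilde Y$ is any solution for kernels $\tilde\phi$ and

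$$
|\tilde Y(0)-Y(0)|+\sup|\tilde\phi-\phi|\le\varepsilon\le\varepsilon_0,
$$

then $\|\tilde Y-Y\|_\infty\le C\varepsilon^{q^K}$.

Now let the prior consist of two independent Matérn processes on $[0,\infty)$ with the same smoothness $\nu$. Let $\Pi$ be any law that is absolutely continuous with respect to it. For fixed hyperparameters and positive noise variance, this includes the posterior of [1].

**Theorem 3.5 (Matérn samples).** For $\Pi\otimes\mathcal L$-almost every $(\phi,y)$, exactly one solution starts from $y$, and it is regular. The same is true for all $y'$ near $y$. Moreover, consider the estimate

$$
\|\Phi^\phi(y')-\Phi^\phi(y)\|_\infty=O(|y'-y|^\beta)\qquad(y'\to y).\tag{3.1}
$$

For almost every $(\phi,y)$:

1. If $\nu>1/2$, then (3.1) holds with $\beta=1$.
2. If $\nu\le1/2$ and the solution has $K\ge1$ turning times, then (3.1) holds for every $\beta<(\nu+\frac12)^K$. It fails for every $\beta>\nu+\frac12$, and it fails for $\beta=1$.

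The proofs are in Appendices C and D.

Theorem 3.5 answers the question of Section 1.1: for almost every initial state, the sampled trajectory is a well-defined random variable. For $\nu=1/2$, once a distance has turned, the trajectory is Hölder in the initial state with every exponent below one, but it is not Lipschitz. For $\nu<1/2$ and one turning time, its pointwise Hölder exponent is exactly $\nu+\frac12$.

## 4. Examples

### 4.1. Exceptional initial states

Take $N=2$, $m_i=1$, $F_i=0$, $\phi^A=0$ and $\phi^E(r)=-12\sqrt{(r-1)_+}/r$. Release the agents from rest at distance one. Motion along the line joining them obeys $\ddot r=12\sqrt{(r-1)_+}$, which is solved by both $r=1$ and $r=1+t^4$. This version of Norton's dome [17] shows that the null set in Theorem 3.2(3) cannot be removed.

### 4.2. The order of the system

Consider the first-order model $\dot x_i=\frac1N\sum_j\phi^E(|x_j-x_i|)(x_j-x_i)$. Take $N=2$ and the bounded continuous kernel $\phi^E(r)=-2\sqrt{|r-1|}/\max(r,\frac12)$. Then $\dot r=2\sqrt{|r-1|}$ for $r\ge\frac12$.

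Every solution with $\frac12<r(0)<1$ reaches $r=1$ in finite time and may leave at any later time. For $T\ge1$, uniqueness therefore fails on an open set. Positive mass is essential in Theorem 3.2(3).

### 4.3. Agents released from rest

The milling experiments in [1] start from $V=0$. These states form a null set, and all pairs turn at time zero. Theorem 3.1 still applies.

Suppose the initial distances are positive and distinct. Then $a_e(Y(0))$ is an affine function of the values $\phi^E(r_{e'})$, and the coefficient of $\phi^E(r_e)$ is nonzero. Matérn covariances are strictly positive definite, so all $a_e(Y(0))$ are nonzero $\Pi$-almost surely. The solution is thus unique for a positive time. It remains unique until a collision occurs or some $\dot r_e$ and $\ddot r_e$ vanish together.

## 5. Final remarks and future work

Inertia and the radial structure of (1.1) together replace smoothness of the kernels. The proofs of Theorems 3.1–3.4 use only that each rough term is a function of one $r_e$ multiplied by a Lipschitz field. They therefore also apply when each ordered pair of agents has its own kernels.

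We leave three questions open.

- Does global uniqueness hold almost surely from a *prescribed* state, such as a state at rest?
- Does Theorem 3.2(3) extend to all bounded measurable kernels?
- Is the exponent $(\nu+\frac12)^K$ sharp when $\nu<1/2$, $N\ge3$ and $K\ge2$?

## Appendix A. Proof of the uniqueness criterion

**Proof of Theorem 3.1.** Let $Y$ be regular, and let $\tilde Y$ be the other solution. Let $[0,\tau]$ be the largest initial interval on which they agree, and suppose $\tau<T$. Translate $\tau$ to $0$. We show that they agree on some $[0,h]$, which is a contradiction. For small $h$, both curves stay in one $\Omega_n$. The constants below do not depend on $h$.

*Step 1: both solutions turn in the same way.* Suppose some pair turns at $0$. Along both solutions, for all pairs and types,

$$
\int_0^t|\phi^\bullet(r_e(s))-\phi^\bullet(r_e(0))|\,ds=o(t).
$$

In part 2 this follows from continuity. In part 1 it follows from (R1), (R2) and Lemma A.1 below, with $u=0$ for turning pairs and $u=1$ for the others.

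By (1.3), for each turning pair both $p_e(t)$ and $\tilde p_e(t)$ equal $a_e(Y(0))t+o(t)$. Condition (R1) for $Y$ gives $a_e(Y(0))\neq0$. Hence the curves $r_\lambda=(1-\lambda)r_e+\lambda\tilde r_e$ satisfy $cs\le|\dot r_\lambda(s)|\le Cs$ on $[0,h]$, uniformly for $\lambda\in[0,1]$.

For a turning pair, put $g=\phi^\bullet-\phi^\bullet(r_e(0))$. Let $w(s)$ be the sum, over turning pairs and both types, of

$$
|g(\tilde r_e(s))|+\int_0^1|g(r_\lambda(s))|\,d\lambda .
$$

If no pair turns, put $w=0$. The function $w$ is bounded, and Lemma A.1 gives

$$
\int_0^tw\le\omega(h)\,t\quad(0<t\le h),\qquad\text{where }\omega(h)\to0\text{ as }h\to0.\tag{A.1}
$$

*Step 2: a contraction estimate.* Set

$$
D_0=\sup_{0<s\le h}\frac{\xi(s)}{s^2},\qquad D_1=\sup_{0<s\le h}\frac{\zeta(s)}s .
$$

Accelerations are bounded, so $D_0\le D_1<\infty$.

For a turning pair, use (2.2) with $A=B/p$. We have

$$
|A|\le C/s,\qquad|\dot A|\le C/s^2,\qquad|\Delta|\le Cw\xi .
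$$

In particular, $A\Delta\to0$ as $s\to0$. Integration by parts gives

$$
|I_e^\bullet|\le C\frac{w(t)\xi(t)}t+C\int_0^t\Big[w\Big(\frac{\xi}{s^2}+\frac{\zeta}{s}\Big)+\xi+\zeta\Big]ds .
$$

For the other pairs we use (2.3). Then (2.1) and (A.1) yield

$$
\zeta(t)\le CD_0\,t\,w(t)+C(\omega(h)+h)D_1t.\tag{A.2}
$$

Since $w$ is bounded, this gives $D_1\le CD_0$ for small $h$. Integrating (A.2) and using (A.1) once more, we get

$$
D_0\le C(\omega(h)+h)(D_0+D_1)\le C(\omega(h)+h)D_0 .
$$

Thus $D_0=D_1=0$ for small $h$. ∎

It remains to establish the averaging lemma used above. Its uniformity in $u$ will be needed in Appendix B.

**Lemma A.1.** Let $u\ge0$, and let $r\in C^1[0,t]$ satisfy $\Lambda^{-1}(u+s)\le|\dot r(s)|\le\Lambda(u+s)$. Put $\rho=\Lambda(u+t)t$. Let $g$ be Borel, with $|g(r(s))|\le M$ on $[0,t]$ and

$$
\int_{-\rho}^\rho|g(r(0)+z)|\,dz\le\theta\rho\qquad\text{for some }0<\theta\le1.
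$$

Then $\int_0^t|g(r(s))|\,ds\le(M+\Lambda^2)\sqrt\theta\,t$.

**Proof.** The interval $[0,\sqrt\theta\,t]$ contributes at most $M\sqrt\theta\,t$. On the remaining interval, $r$ is monotone, stays within $\rho$ of $r(0)$, and satisfies $|\dot r|\ge\Lambda^{-1}\sqrt\theta\,(u+t)$. After a change of variables, this part contributes at most $\theta\rho\Lambda/(\sqrt\theta\,(u+t))=\Lambda^2\sqrt\theta\,t$. ∎

## Appendix B. Proof of well-posedness and stability

**Proposition B.1.** Let $\eta$ have bounded compression and be concentrated on solutions. Let $Z\subset\mathbb R$ be a null set. Then $\eta$-almost every curve is regular. Moreover, at each of its turning times only one pair turns, and no $r_e$ lies in $Z$.

**Proof.** *Step 1: reductions.* It suffices to treat the restriction of $\eta$ to curves with $\|Y\|_\infty\le n$.

If $d\ge2$, a colliding curve spends time at least $c\varepsilon$ in the set $\{|Y|\le n,\ \min_e r_e<\varepsilon\}$, whose volume is $O(\varepsilon^d)$. Colliding curves therefore have measure $O(\varepsilon^{d-1})$ for all small $\varepsilon$, hence measure zero. By a further countable decomposition, we may assume that all curves stay in one $\Omega_n$.

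The sets $\{p_e=0\}$ are null. By Fubini's theorem, we may also assume that each $p_e$ is nonzero at almost every time along each curve.

*Step 2: a flux bound.* Fix a pair $e$. For a Borel set $H\subset\Omega_n$, define

$$
\mathcal N_H(Y)=\liminf_{k\to\infty}\ k\int_0^T\mathbf 1\{Y(t)\in H,\ |p_e(t)|<1/k\}\,|a_e(Y(t))|\,dt,
$$

$$
\operatorname{fl}(H)=\sup_{k\in\mathbb N}\ k\int_{H\cap\{|p_e|<1/k\}}|a_e|\,d\mathcal L .
$$

The set function $\operatorname{fl}$ is subadditive. Fatou's lemma and bounded compression give

$$
\eta\{\mathcal N_H\ge1\}\le C\operatorname{fl}(H).\tag{B.1}
$$

For fixed $X$, the condition $|p_e|<1/k$ confines $V$ to a slab with normal $\nabla r_e$. We have $|\nabla r_e|^2=2$ and $|\nabla r_e\cdot\nabla r_{e'}|\le1$ for $e'\ne e$, so the slabs of different pairs are uniformly transverse. Since $a_e$ is bounded on $\Omega_n$,

$$
\operatorname{fl}\{X\in U\}\le C\mathcal L(U),\qquad \operatorname{fl}\{|p_{e'}|<\kappa\}\le C\kappa\ \ (e'\neq e),\qquad\operatorname{fl}\{|a_e|<\kappa\}\le C\kappa.\tag{B.2}
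$$

We use the following observation.

$(*)$ *Let $p_e(\tau)=0$, and let $J\subset[0,T]$ be a nondegenerate interval with endpoint $\tau$. Suppose $Y(s)\in H$ for all $s\in J$ with $(s-\tau)p_e(s)a_e(Y(s))>0$. Then $\mathcal N_H(Y)\ge1$.*

To see this, suppose $J$ lies to the right of $\tau$; the other case is symmetric. For large $k$ there is a first time $t_k\in J$ with $|p_e(t_k)|=1/k$. Then

$$
\frac1k=\int_\tau^{t_k}\frac{d}{ds}|p_e|\,ds\le\int_\tau^{t_k}\mathbf 1\{p_ea_e>0\}\,|a_e|\,ds,
$$

which proves $(*)$.

In particular, if $H$ is relatively open, the curves for which $e$ turns inside $H$ have outer measure at most $C\operatorname{fl}(H)$.

Enlarge $Z$ to contain the non-Lebesgue points of both kernels. The positions with some $r_{e'}\in Z$ form a null set, so they lie in open sets $U$ of arbitrarily small measure. The first bound in (B.2) now proves (R2) and the avoidance of $Z$. The second bound, with $\kappa\to0$, excludes simultaneous turning.

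*Step 3: escape from a good state.* Given $\kappa,\theta,\rho_0\in(0,1)$, call a state in $\Omega_n$ *good* if $|a_e|\ge\kappa$, if $|p_{e'}|\ge\kappa$ for all $e'\neq e$, and if

$$
\int_{-\rho}^\rho|\phi^\bullet(r_{e'}+z)-\phi^\bullet(r_{e'})|\,dz\le\theta\rho\tag{B.3}
$$

for all pairs $e'$ (including $e$), both types, and all $\rho\le\rho_0$.

We claim that for each $\kappa$ there is $\theta$, and then for each $\rho_0$ there is $h>0$, with the following property. If $Y(s)$ is good and $p_e(s)a_e(Y(s))>0$, then

$$
|p_e(t)|\ge\tfrac\kappa2(t-s)\qquad\text{for }s\le t\le\min(s+h,T).\tag{B.4}
$$

Suppose that $p_e(s)$ and $a_e(Y(s))$ are positive; the other sign is symmetric. Let $L\ge1$ bound all $|p_{e'}|$ and $|a_{e'}|$ on $\Omega_n$, and take $h\le\kappa/(2L)$.

If (B.4) fails, there is a first $t^*\in(s,s+h]$ with $p_e(t^*)=\frac\kappa2(t^*-s)$. On $[s,t^*]$ we have $p_e(t)\ge\frac\kappa2(t-s)$ and $|p_e(t)-p_e(s)|\le L(t-s)$. Consequently,

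$$
\frac{p_e(s)+(t-s)}{1+2(L+1)/\kappa}\le p_e(t)\le L\big(p_e(s)+(t-s)\big).
$$

The other pairs satisfy $\kappa/2\le|p_{e'}|\le L$ on this interval.

Lemma A.1 therefore applies to $e$ with $u=p_e(s)$ and to the other pairs with $u=1$. The constant $\Lambda$ depends only on $\kappa$ and $L$. If $\Lambda(L+1)h\le\rho_0$, then (B.3) and (1.3) give

$$
\int_s^{t^*}|a_e(Y(t))-a_e(Y(s))|\,dt\le(C_\kappa\sqrt\theta+Ch)(t^*-s).
$$

Choose $\theta$, and then $h$, so that $C_\kappa\sqrt\theta+Ch\le\kappa/4$. We obtain $p_e(t^*)\ge\frac{3\kappa}4(t^*-s)$, a contradiction. This proves the claim. Reversing time gives the corresponding backward bound when $p_e(s)a_e(Y(s))<0$.

*Step 4: proof of (R1).* Fix $\kappa$, and take $\theta$ from Step 3. By Lebesgue's differentiation theorem, the positions with $|X|\le n$ that violate (B.3) have measure at most $\kappa$ once $\rho_0$ is small. Let $H$ be the set of states that are not good. Then (B.1) and (B.2) give $\eta\{\mathcal N_H\ge1\}\le C\kappa$, with $C$ independent of $\kappa$.

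Consider a curve with $\mathcal N_H<1$ and a turning time $\tau<T$ of $e$. By $(*)$, there are times $s\downarrow\tau$ at which $Y(s)$ is good and $p_ea_e>0$. Passing to the limit in (B.4) gives $|p_e(t)|\ge\frac\kappa2(t-\tau)$ just to the right of $\tau$. The backward bound treats the left side of any turning time $\tau>0$.

Hence (R1) fails for $e$ only on a set of outer measure at most $C\kappa$. Let $\kappa\to0$. ∎

**Proof of Theorem 3.2.** Let $\mu$ be the uniform probability measure on a ball $D$. On $\mathcal B_S$, convergence in $\|\cdot\|_-$ is equivalent to locally uniform convergence of the antiderivatives.

*Step 1: passage to the limit.* Let $\phi_k\in\mathcal B_S$ with $\|\phi_k-\phi\|_-\to0$. Suppose $\eta_k$ is a probability measure on solutions for $\phi_k$, with initial law $\mu$ and time marginals at most $C_0\mathcal L$.

By the a priori bound, all $\eta_k$ are carried by one compact set of curves. Let $\eta$ be a subsequential weak limit. It has initial law $\mu$ and time marginals at most $C_0\mathcal L$. We show that it is concentrated on solutions for $\phi$.

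For $\eta$-almost every $Y$, at almost every time there is no collision and all $p_e$ are nonzero. Also, $Y$ lies in the support of $\eta$. Along a subsequence, it is therefore a uniform limit of solutions $Y_k$ for $\phi_k$.

Fix a pair and a type, and write $r_k,r$ for $r_e$ along $Y_k,Y$. Passing to a further subsequence, let $\phi_k^\bullet(r_k)\rightharpoonup\chi$ weakly-$*$ in $L^\infty(0,T)$. The functions $\int_0^{r_k(t)}\phi^\bullet_k$ converge uniformly to $\int_0^{r(t)}\phi^\bullet$. Differentiating in $t$ gives

$$
\phi_k^\bullet(r_k)\dot r_k\to\phi^\bullet(r)\dot r\quad\text{in distributions}.
$$

Since $\dot r_k\to\dot r$ boundedly and almost everywhere, the limit also equals $\chi\dot r$. As $\dot r\ne0$ almost everywhere, $\chi=\phi^\bullet(r)$. We can now pass to the limit in the integrated form of (1.2), so $Y$ is a solution.

By Proposition B.1, $\eta$ is concentrated on regular solutions. By Theorem 3.1(1), its conditional law given $Y(0)=y$ is a point mass for $\mu$-almost every $y$. Thus $\Phi^\phi$ is defined and measurable $\mu$-almost everywhere, and $\eta$ is the image of $\mu$ under $\Phi^\phi$.

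*Step 2: conclusion.* Mollifying $\phi^\bullet(r)/\log(3+r)$ produces smooth kernels $\phi_k\in\mathcal B_S$ with $\|\phi_k-\phi\|_-\to0$. The corresponding vector fields are locally Lipschitz, with divergence

$$
\operatorname{div}_VG-\frac dN\sum_{e=(i,j)}\Big(\frac1{m_i}+\frac1{m_j}\Big)\phi_k^A(r_e).
$$

This is bounded on the region given by the a priori bound, uniformly in $k$. By Liouville's formula, the laws of the classical solutions satisfy the hypotheses of Step 1, with $C_0$ uniform over $\mathcal B_S$. This proves part 1.

Part 2 follows from Proposition B.1 and Theorem 3.1(1). For part 3, apply Proposition B.1 with $Z$ the set of discontinuities of the kernels, and then apply Theorem 3.1(2). ∎

**Proof of Theorem 3.3.** Let $\|\phi_k-\phi\|_-\to0$ in $\mathcal B_S$. Since $C_0$ is uniform, Step 1 above shows that the law of $\Phi^{\phi_k}$ under $\mu$ converges to that of $\Phi^\phi$.

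Let $\Theta$ be a continuous map from states to curves. Testing against $Y\mapsto\min(1,\|Y-\Theta(Y(0))\|_\infty)$ gives

$$
\int\min(1,\|\Phi^{\phi_k}-\Theta\|_\infty)\,d\mu\to\int\min(1,\|\Phi^{\phi}-\Theta\|_\infty)\,d\mu .
$$

Continuous maps are dense for convergence in measure, so the right side can be made arbitrarily small. Hence $\Phi^{\phi_k}\to\Phi^\phi$ in measure on every ball, and therefore in $\mu_0$-probability.

By the Arzelà–Ascoli theorem applied to antiderivatives, $\mathcal B_S$ is compact for the pseudometric $\|\phi-\psi\|_-$. The continuous map $\phi\mapsto\Phi^\phi$ is thus uniformly continuous. ∎

## Appendix C. Proof of the Hölder estimate

**Proof of Theorem 3.4.** The kernel error adds $C\varepsilon$ to the second inequality in (2.1). On a compact interval without turning times, (2.3) and Gronwall's inequality multiply the error bound by a constant. For small errors, this also keeps $\tilde Y$ in a fixed $\Omega_n$. It therefore suffices to show that crossing one turning time changes an error bound $\varepsilon$ into $C\varepsilon^q$.

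Translate that time to $0$. Let $[t_0,t_1]$ be the part of $[-h,h]$ in the time domain, where $h\le1/2$ is small. Assume that $\xi(t_0)+\zeta(t_0)$ and the kernel error are at most $\varepsilon\le h^2$. Constants below are independent of $h$ and $\varepsilon$. Put

$$
\sigma=\sqrt\varepsilon,\qquad\ell(t)=|t|+\sigma,\qquad\gamma=\min(2\alpha,1),\qquad W(t)=\big(\sigma+\max(-t,0)\big)^{\gamma-1}.
$$

The function $W\ge1$ is nondecreasing. Since $\alpha\ne1/2$, direct integration gives

$$
\ell^{2\alpha-1}\le W,\quad\int_{t_0}^t\ell^{2\alpha-2}\le CW(t),\quad\int_{t_0}^{t_1}\ell^{2\alpha-1}\le Ch^\gamma,\quad\int_{t_0}^tW\le Ch^\gamma+t_+W(t).\tag{C.1}
$$

Let $[t_0,t^*]$ be the largest interval in $[t_0,t_1]$ on which $\xi\le3\ell^2$. On it, $\tilde Y$ stays in a fixed $\Omega_n$, by the a priori bound and the smallness of $h$.

For a pair turning at $0$, we have $c|s|\le|p(s)|\le C|s|$. Put $g=\phi^\bullet-\phi^\bullet(r(0))$. Between $r(s)$ and $\tilde r(s)$ we have $|g|\le C\ell^{2\alpha}$, so $|\Delta|\le C\ell^{2\alpha}\xi$. In (2.2), choose

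$$
A=\frac{Bp}{p^2+\sigma^2},\qquad\text{so that}\qquad|A|\le\frac C\ell,\quad|\dot A|\le\frac C{\ell^2},\quad|B-Ap|\le\frac{C\varepsilon}{\ell^2}.
$$

Integrate by parts, and use (2.3) for the other pairs. This gives

$$
\zeta(t)\le C\varepsilon W(t)+C\ell(t)^{2\alpha-1}\xi(t)+C\int_{t_0}^t\Big[\xi+\zeta+\ell^{2\alpha-2}(\xi+\varepsilon)+\ell^{2\alpha-1}\zeta\Big]ds.\tag{C.2}
$$

Let $U=\sup_{[t_0,t^*]}\zeta/W$. By (C.1),

$$
\xi(t)\le\varepsilon+CUh^\gamma+Ut_+W(t).\tag{C.3}
$$

Insert (C.3) into (C.2). Using (C.1), $t_+\le\ell(t)$ and the monotonicity of $W$, we find $U\le C\varepsilon+Ch^\gamma U$. Thus $U\le C\varepsilon$ for small $h$.

Now (C.3) gives

$$
\xi(t)\le(1+Ch^\gamma)\sigma^2+C\sigma^{1+\gamma}t_+\le2\ell(t)^2
$$

for small $h$, because $\sigma\le h$. Hence $t^*=t_1$, and on the whole interval $\xi+\zeta\le C\varepsilon\sigma^{\gamma-1}=C\varepsilon^q$. Iterating over the $K$ turning times proves the theorem. ∎

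The same bounds give an estimate needed in Appendix D:

$$
\int_{t_0}^0\zeta\le Ch^\gamma\varepsilon.\tag{C.4}
$$

## Appendix D. Proof of the theorem on Matérn samples

**Proof of Theorem 3.5.** *Step 1: the positive statements.* Let $\phi$ be continuous, and suppose $y$ has a regular solution $Y$. It is unique by Theorem 3.1(2).

We use the classical continuous dependence theorem [18, Chapter II, Theorem 3.2]. If continuous vector fields converge locally uniformly, the initial states converge, and the limit problem has a unique solution on $[0,T]$, then any choice of solutions converges uniformly to it.

For $(\phi_k,y_k)\to(\phi,y)$ with $\phi_k$ continuous, the functions $p_e$ and $a_e$ along the solutions then converge uniformly too. So these solutions are eventually regular, and hence unique. Among continuous kernels, the pairs $(\phi,y)$ with a regular solution therefore form an open set, on which $\Phi$ is continuous.

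Theorem 3.2 and Fubini's theorem show that this set has full measure. Theorem 3.4 gives all the upper bounds.

*Step 2: preparation for the lower bound.* Let $\nu\le1/2$. It suffices to work under the prior. Failure of (3.1) for one exponent implies failure for all larger ones. We may therefore take $\beta=1$ if $\nu=1/2$, and otherwise a rational $\beta$ with

$$
\nu+\tfrac12<\beta<\min\big(1,\tfrac{1+3\nu}2\big).
$$

Choose $\alpha<\nu$ with $\beta<(1+3\alpha)/2$. For $z\ne0$, $\varsigma=\pm1$ and $0<\delta<|z|/2$, define

$$
Q_{z,\varsigma}(\delta)=\int_0^{|z|/2}\big[\phi^E(z+\varsigma u+\delta)-\phi^E(z+\varsigma u)\big]u^{-1/2}\,du .
$$

Let $Z$ consist of $0$ and all $z$ such that $Q_{z,\varsigma}(\delta)=O(\delta^\beta)$ as $\delta\downarrow0$ for some $\varsigma$. By Lemma D.1 below, $Z$ is almost surely null. Fix a locally $C^\alpha$ sample with this property.

By Theorem 3.2 and Proposition B.1, almost every $y$ has a regular solution $Y$ with three further properties:

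- neither endpoint of $[0,T]$ is a turning time;
- only one pair turns at a time;
- the turning distances avoid $Z$.

Fix such a $y$ with at least one turning time, and suppose that (3.1) holds. Translate the first turning time to $0$, and let $e=(i,j)$ be its pair. Write

$$
z=r_e(0),\qquad\ddot r_e(0)=\varsigma a\ \text{ with }a>0,\qquad \mathbf n=\nabla r_e(X(0)).
$$

We will show that $z\in Z$, which is a contradiction.

Fix a small $h$. Let $\tilde Y$ be the solution with $\tilde X(-h)=X(-h)+\varepsilon \mathbf n/2$ and $\tilde V(-h)=V(-h)$. There is no earlier turning time. Peano's theorem and the backward form of (2.3) therefore extend $\tilde Y$ back to the initial time, within distance $C\varepsilon$ of $Y$. By (3.1),

$$
\omega:=\|\tilde Y-Y\|_\infty\le C\varepsilon^\beta .
$$

Put $\delta=\tilde r_e(0)-z$. By (C.4) and $|\mathbf n|^2=2$, we have $\delta=\varepsilon+O(h^{2\alpha}\varepsilon)+O(\varepsilon^2)$. Thus $\varepsilon/2\le\delta\le2\varepsilon$ for small $h$ and $\varepsilon$. By Step 1, $\delta$ is continuous in $\varepsilon$, so it takes every sufficiently small positive value. From now on $h$ is fixed, and $\omega=O(\delta^\beta)$.

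*Step 3: isolating the turning pair.* Integrate the difference of the two velocity equations over $[-h,h]$. By (2.3), all terms other than those of the pair $e$ are $O(\omega)$. Hence $I_e^E+I_e^A=O(\omega)$.

Apply (2.2) on each side of $0$, with $r+\delta$ in place of $r$, with $g=\phi^\bullet-\phi^\bullet(z+\delta)$, and with $A=B/p$. We have $|\tilde r-r-\delta|\le C\omega|s|$, and $|g|\le C|s|^\alpha$ between $\tilde r$ and $r+\delta$. So $|\Delta|\le C\omega|s|^{1+\alpha}$.

After integration by parts, the boundary terms at $0$ vanish and those at $\pm h$ are $O(\omega)$. The remaining integrands are $O(\omega|s|^{\alpha-1})$. We may therefore replace $\phi^\bullet(\tilde r)\tilde B$ by $\phi^\bullet(r+\delta)B$ in $I_e^\bullet$, at a cost of $O(\omega)$. Taking the scalar product with $\mathbf n$ gives

$$
\sum_\bullet\int_{-h}^h\big[\phi^\bullet(r(s)+\delta)-\phi^\bullet(r(s))\big]\,w^\bullet(s)\,ds=O(\delta^\beta),\tag{D.1}
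$$

where $w^\bullet(s)=\mathbf n\cdot B_e^\bullet(Y(s))$ is of class $C^1$. Since $p_e(0)=0$,

$$
w^E(0)=-\frac zN\Big(\frac1{m_i}+\frac1{m_j}\Big)\ne0,\qquad w^A(0)=0.\tag{D.2}
$$

*Step 4: the half-order integral.* On each half of $[-h,h]$, substitute $u=\varsigma(r(s)-z)$, which ranges over some interval $(0,u_1]$. The corresponding integral in (D.1) becomes

$$
\int_0^{u_1}\big[\phi^\bullet(z+\varsigma u+\delta)-\phi^\bullet(z+\varsigma u)\big]\,\frac{w^\bullet}{|p|}\,du .
$$

Since $\dot p\in C^\alpha$, we have $|p|=\sqrt{2au}\,(1+O(u^{\alpha/2}))$. Also, $d|p|/du=\varsigma\dot p/|p|$, with $\varsigma\dot p=a+O(u^{\alpha/2})$. It follows that

$$
\frac{w^\bullet}{|p|}=\frac{w^\bullet(0)}{\sqrt{2au}}+R(u),\qquad|R(u)|+u|R'(u)|\le Cu^{(\alpha-1)/2}.
$$

On $(0,\delta)$, the remainder $R$ contributes $O(\delta^{(1+3\alpha)/2})$. For $u\ge\delta$, the bracket equals $\varsigma P'(u)$, where

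$$
P(u)=\int_0^\delta\big[\phi^\bullet(z+\varsigma u+v)-\phi^\bullet(z)\big]dv,\qquad|P(u)|\le C\delta u^\alpha .
$$

Integration by parts bounds the contribution of $R$ on $(\delta,u_1)$ by

$$
C\delta+C\delta^{(1+3\alpha)/2}+C\delta\int_\delta^{u_1}u^{(3\alpha-3)/2}\,du .
$$

This is $O(\delta^\beta)$, because $\beta\le1$ and $\beta<(1+3\alpha)/2$.

In the leading term, changing the upper limit from $u_1$ to $|z|/2$ costs $O(\delta)$, again by integration by parts. Thus (D.1) and (D.2) give

$$
\frac{2w^E(0)}{\sqrt{2a}}\,Q_{z,\varsigma}(\delta)=O(\delta^\beta).
$$

This says that $z\in Z$, which is the required contradiction. ∎

We finish with the Gaussian estimate used in Step 2.

**Lemma D.1.** Suppose that $\nu<1/2$ and $\beta>\nu+\frac12$, or that $\nu=1/2$ and $\beta=1$. Under the prior, the set $Z$ is almost surely Lebesgue null.

**Proof.** Fix $z\neq0$ and $\varsigma$. All arguments of $\phi^E$ in $Q_{z,\varsigma}(\delta)$ lie on one side of the origin, so stationarity applies. The variable $Q_{z,\varsigma}(\delta)$ is centered Gaussian, with variance

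$$
\int_{\mathbb R}|e^{ik\delta}-1|^2\,\Big|\int_0^{|z|/2}e^{iku}u^{-1/2}du\Big|^2f(k)\,dk .
$$

By the Fresnel integral, the middle factor is asymptotic to $\pi/|k|$ as $|k|\to\infty$. For some $k_0$, the variance is therefore at least $c\delta^2\int_{k_0}^{1/\delta}k^{-2\nu}dk$. This has order $\delta^{1+2\nu}$ if $\nu<1/2$, and order $\delta^2\log(1/\delta)$ if $\nu=1/2$.

In both cases, the variance of $\delta^{-\beta}Q_{z,\varsigma}(\delta)$ tends to infinity. Hence $\mathbb P(|Q_{z,\varsigma}(\delta)|\le M\delta^\beta)\to0$ for every $M$. The event that this inequality holds for all $\delta<\min(1/M,|z|/2)$ thus has probability zero. Taking the union over integers $M$ and both signs gives $\mathbb P(z\in Z)=0$.

Since $Q$ is continuous in $(z,\delta)$, this event is jointly measurable in the sample and $z$. Fubini's theorem completes the proof. ∎
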